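\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathsf{W}}

\title{When is the mean-field model of academic collaboration realisable by a network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-field model of Mukherjee, Sadhukhan and Chatterjee describes how one author chooses co-authors from a pool of $L$ researchers, given her past collaborations. Since a paper belongs to the careers of all its authors, it is not clear that everyone can follow this model at once. We construct an explicit Markov model of the whole network in which they asymptotically do. It works for all slowly varying co-authorship probabilities of order $1/L$ and all careers of length $o(L^2)$, and a version of it gives each author her own publication intensity. We also show that the restriction on the length cannot be removed. In the linear sub-model with reinforcement strength $p>1/2$, a network exists for careers much shorter than $L^{2p/(2p-1)}$, and no network of any kind exists for much longer ones. For $p\le 1/2$, every polynomial length is possible. For the P\'olya urn, $p=1$, a network exists if and only if the length is $o(L^2)$. When the pool is much larger than a career and $p<1$, each career in a suitable network agrees with a model career in all but a vanishing fraction of its papers.
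\end{abstract}

\section{Introduction}\label{sec:intro}
Researchers tend to write again with people they have written with before. \citet{msc} proposed a tractable statistical model of this effect. A typical author publishes at the events of a Poisson process. Each of $L$ other researchers joins her $n$-th paper independently with probability $F_n(k)$, where $k$ is the number of papers the two have already written together. They computed indices of collaboration under this model, developed estimators of $F_n(k)$, and fitted it to arXiv data by regarding every author as a copy of the typical one.

The model does not specify a network of which it is the mean field. Its authors leave for future work a treatment of all researchers simultaneously, each with her own intensity. There is an obstacle to such a treatment. Write $F_{ab}$ for the current co-authorship probability of a pair. From the viewpoint of $a$, papers containing $a$, $b$ and $c$ appear at rate $F_{ab}F_{ac}$. From that of $b$, they appear at rate $F_{ab}F_{bc}$. If both were correct given the history of the whole network, then $F_{ab}>0$ would force $F_{ac}=F_{bc}$, leaving no room for the reinforcement of individual ties. The two viewpoints can be reconciled only because each author sees a small part of the network.

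In this work, we show that they can be reconciled, and we find out for how long. We construct a network in which the rate of a team involves a product of weights over all its pairs. Author $a$ knows almost nothing about the tie between $b$ and $c$, so its weight averages out, and she sees the mean-field model. We prove this for general $F_n(k)$ of order $1/L$, and for separate intensities, as long as careers have $o(L^2)$ papers. Over longer periods, an author can learn too much. In the linear sub-model we locate the career length at which three authors' viewpoints become irreconcilable. The impossibility results apply to all networks, Markov or not.

Models of whole collaboration networks include relational hyperevent models \citep{lerner19,lerner25,nakajima} and edge-copying models \citep{he}. These start from a rule for forming teams, whereas we start from the law of a career and look for the rule. Realisability and sampling have been studied for hypergraphs with prescribed degrees \citep{chodrow,christo}, and \citet{krivitsky} fit graph models to egocentric summaries. Mean-field approximations for Markov processes on hypergraphs are proved by \citet{keliger}. We know of no earlier result on realising a prescribed law for entire careers.

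Three ideas come from elsewhere. The product over pairs is the superposition ansatz of \citet{kirkwood}, which \citet{kls} combine with inclusion--exclusion to realise point processes with given correlations. The bound on a statistic selected using few bits is in the spirit of \citet{russo}. The special role of the exponent $1/2$ in linear urns goes back to \citet{freedman}.

Section~\ref{sec:set-up} defines realisability and describes our network model. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} discusses their limitations. All proofs are in the appendices.

\section{Set-up and methodology}\label{sec:set-up}
\subsection{One-author models}\label{sec:one}
Let $\A$ be a set of $L+1$ authors. The \emph{career} of $a\in\A$ is the sequence $(E_n,\C_n)_{n\ge1}$ of the times and co-author sets of her papers. Let $N_a(t)$ be the number of her papers up to time $t$. For a pair $e=ab$, let $m_e(t)$ be the number of joint papers up to time $t$. We observe careers on $[0,T]$, where $T\ge 1$, and let $L\to\infty$. Parameters may depend on $L$ unless declared fixed.

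\subsubsection{The mean-field model}
Here $N_a$ is a Poisson process of rate $1$; a common intensity can always be removed by a time change. Given the past, each $b\ne a$ joins $\C_n$ independently with probability $F(n-1,m_{ab}(E_n-))$. Thus $F_n(k)=F(n-1,k)$. We take the \emph{kernel} $F(t,k)\ge0$ to be defined for all real $t\ge0$ and integers $k\ge0$.

\subsubsection{The model with separate intensities}
Fix $M\ge1$. Take functions $\kappa(t),\lambda_a(t)\in[1/M,M]$ and weights $w_e(t,k)\in[0,M]$, all $M$-Lipschitz in $t$, with $\sum_a\lambda_a(t)=L+1$. Put $\eps(t)=\kappa(t)/L$. Author $a$ publishes with intensity $\lambda_a(t)$, and each $b$ joins her paper at time $t$ independently with probability
\[
F_{ab}(t,k)=\eps(t)\lambda_b(t)w_{ab}(t,k),\qquad k=m_{ab}(t-).
\]
Both authors then assign their joint papers the rate $\mu_{ab}(t,k)=\lambda_a(t)F_{ab}(t,k)$. Let $m^*_e$ be the birth process started at $0$ with rates $\mu_e$. We require
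\begin{equation}\label{eq:meanone}
\E\, w_e(t,m_e^*(t))=1\qquad\text{for all $e$ and $t$}.
\end{equation}
So the mean rate of a pair is proportional to the product of its two intensities, and a paper has about $\kappa(t)$ co-authors on average. The cumulative heterogeneity of the ties is
\begin{equation}\label{eq:V}
\V=\max_e\int_0^T v_e(t)\,dt,\qquad v_e(t)=\var\, w_e(t,m^*_e(t)).
\end{equation}

\begin{example}
Take any intensities as above and any positive function $f$ bounded away from $0$ and $\infty$. Put $w_e(t,k)=f(k)/\E f(m_e^*(t))$. The resulting forward equation for the law of $m_e^*$ is Lipschitz in $\ell^1$, so it has a unique solution, and \eqref{eq:meanone} holds.
\end{example}

\subsection{Populations and realisability}\label{sec:real}
A \emph{population} is any random, locally finite collection of papers $(t,S)$, with $\emptyset\ne S\subseteq\A$, in which no author has two papers at the same time. It determines all the careers. We compare these with a one-author model in three ways.
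\begin{enumerate}
\item[(a)] \emph{Clocks.} The population has \emph{exact clocks} if each $N_a$ is a Poisson process with the prescribed intensity, relative to the filtration of $a$'s career.

\item[(b)] \emph{A few co-authors, over the whole period.} The \emph{trace} of $a$'s career on $B\subseteq\A\setminus\{a\}$ is $(E_n,\C_n\cap B)_{E_n\le T}$. Let $\Gamma_r$ be the largest total variation distance between its laws in the population and in the model, over all $a$ and all $B$ with $|B|\le r$.

\item[(c)] \emph{All co-authors, one paper at a time.} Let $P_n$ be the conditional law of $\C_n$ given $E_n$ and the entire earlier career of $a$. Let $Q_n$ be the law prescribed by the model after the same history. Put
\[
\Delta=\max_a\frac1T\,\E\sum_{n:E_n\le T}\W(P_n,Q_n),
\]
where $\W(P,Q)$ is the minimum of $\E|\C\triangle\C'|$ over couplings of $P$ and $Q$.
\end{enumerate}
We call the model \emph{realisable} if there are populations with exact clocks such that $\Delta\to0$ and $\Gamma_r\to0$ for every fixed $r$. Our existence results give all three properties, while our impossibility results use only $\Gamma_2$.

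\subsection{The proposed population model}\label{sec:model}
Consider the model with separate intensities, and fix integers $K\ge r\ge2$. Papers will have at most $K$ co-authors. We first truncate the Poisson law without changing its first $r$ moments. Let $\ell_0,\dots,\ell_r$ be the Lagrange polynomials for the nodes $0,\dots,r$. For $0\le k\le K$, set
\[
g_k=e^{-\kappa}\bigg(1+\I(k\le r)\frac{k!}{\kappa^k}\sum_{l>K}\ell_k(l)\frac{\kappa^l}{l!}\bigg),
\qquad
\gamma_k=\sum_{j=0}^{K-k}g_{k+j}\frac{\kappa^j}{j!},
\]
and put $\gamma_k=0$ for $k>K$. As $K\to\infty$, we have $g_k-e^{-\kappa}\to0$ uniformly in $k$ and in $\kappa\in[1/M,M]$. We take $K$ so large that $g_k\ge e^{-M}/2$.

The masses $g_k\kappa^k/k!$ integrate polynomials of degree at most $r$ exactly as the Poisson$(\kappa)$ law does. Their $k$-th factorial moment is $\kappa^k\gamma_k$. This and the binomial theorem give
\begin{equation}\label{eq:gamma}
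\gamma_0=\dots=\gamma_r=1,\qquad \sum_{j\ge0}\gamma_{k+j}\frac{(-\kappa)^j}{j!}=g_k.
\end{equation}

Write $w_e$ for the current weight of the pair $e$, and $w_A=\prod_{e\subseteq A}w_e$ for $A\subseteq\A$. For nonempty $A$ and $S$, define
\begin{equation}\label{eq:rates}
R_A=\gamma_{|A|-1}\,\eps^{|A|-1}\,w_A\prod_{a\in A}\lambda_a,
\qquad
\nu_S=\sum_{A\supseteq S}(-1)^{|A\setminus S|}R_A .
\end{equation}
\emph{The team $S$ writes a paper at rate $\nu_S$.} By M\"obius inversion, papers containing $A$ then appear at rate $\sum_{S\supseteq A}\nu_S=R_A$. In particular,
\begin{equation}\label{eq:exact}
R_{\{a\}}=\lambda_a,\qquad R_e=\mu_e(t,m_e(t-)).
\end{equation}
So every author and every pair has exactly the required rate.

The difficulty is that $\nu_S$ could become negative. For $1\le|S|\le K+1$, we have $\nu_S=\eps^{|S|-1}w_S\,G_S(t,w)\prod_{a\in S}\lambda_a$, where
\[
G_S(t,x)=\sum_{D\subseteq\A\setminus S}\gamma_{|S|+|D|-1}(-\eps)^{|D|}\prod_{d\in D}\lambda_d\prod_{e\subseteq S\cup D,\ e\not\subseteq S}x_e .
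\]
By \eqref{eq:gamma}, $G_S(t,\bone)=g_{|S|-1}+O(1/L)$. Assume $\log T=o(L)$, so that $\zeta:=(\log(LT)/L)^{1/4}\to0$. With $w(t)=(w_e(t,m_e(t)))_e$, let
\[
\tau=\inf\{t: |G_S(t,w(t))-g_{|S|-1}(t)|>\zeta\text{ for some $S$ with }1\le|S|\le K+1\}.
\]
For large $L$, the rates are nonnegative up to time $\tau$. After $\tau$, each author writes only solo papers, at rate $\lambda_a$. We will see that $\tau>T$ with overwhelming probability.

\section{Theory}\label{sec:theory}
\subsection{Authors with separate intensities}
\begin{theorem}\label{thm:core}
Suppose that $\log T=o(L)$. For all large $L$, the population of Section~\ref{sec:model} has exact clocks and satisfies $\P(\tau\le T)\le e^{-c\sqrt L}$ and
\[
\Gamma_r\le C\frac{\sqrt{\V}}{L}+e^{-c\sqrt L},
\qquad
\Delta\le\eta_K+C\Big(\frac{\V}{L^2}\Big)^{1/4}+C\zeta .
\]
The positive constants $c,C,\eta_K$ depend only on $M,r,K$, and $\eta_K\to0$ as $K\to\infty$. Consequently, the model with separate intensities is realisable if $\V=o(L^2)$, and in particular if $T=o(L^2)$.
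\end{theorem}

The weights may depend on the number of joint papers in an arbitrary way. They need be neither monotone nor close to $1$.

\subsection{The mean-field model}
Let $m^*$ be the birth process started at $0$ with rates $F(t,k)$, and let $\kappa(t)=L\,\E F(t,m^*(t))$. We call $F$ \emph{regular} if, for a fixed $M$ and all $s,t,k$,
\begin{equation}\label{eq:regular}
F(t,k)\le\frac ML,\qquad \kappa(t)\ge\frac1M,\qquad
F(t,k)\le\max\Big(\frac{1+t}{1+s},\frac{1+s}{1+t}\Big)^M F(s,k).
\end{equation}
The first two conditions keep mean team sizes of order one. The third says that $F_n(k)$ varies at most like a power of $n$. Define $\V$ by \eqref{eq:V}, with $w_e=LF/\kappa$.

\begin{theorem}\label{thm:mf}
Let $F$ be regular, $T\to\infty$ and $\log T=o(L)$. If $\V=o(L^2)$, the mean-field model is realisable. In particular, it is realisable whenever $T=o(L^2)$.
\end{theorem}

For careers of length $O(L)$, realisability gives agreement paper by paper.

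\begin{proposition}\label{prop:couple}
Suppose that $|F(t,k)-F(t,k')|\le H|k-k'|/L$ for all $t,k,k'$. In a population with exact clocks, each career can be coupled with a career $(E_n,\C_n')$ of the mean-field model so that
\[
\E\sum_{n:E_n\le T}|\C_n\triangle\C_n'|\le e^{HT/L}\,T\Delta .
\]
\end{proposition}

Regular kernels satisfy this hypothesis with $H=M$. When the right side is $o(T)$ and $T\to\infty$, the three indices of collaboration of \citet{msc} differ by $o_{\P}(1)$ between the two careers on $[0,T]$. Indeed, each is an average of a Lipschitz function of $|\C_n|$.

\subsection{A threshold in the linear sub-model}
The parametric sub-model of \citet{msc} is $F_n(k)=a_nk+b_n$. Fix $\kappa>0$ and $0<p\le1$, let $n_0\ge1$, and consider
\begin{equation}\label{eq:linear}
F(t,k)=\eps+\alpha(t)(k-\eps t),\qquad \eps=\frac\kappa L,\qquad\alpha(t)=\frac{p}{t+n_0}.
\end{equation}
This is the linear model with slope $a_n=p/(n-1+n_0)$ and with $\kappa$ co-authors per paper on average. For $p=1$ it is P\'olya's urn. We first take $n_0\asymp L$, so that a first joint paper changes the co-authorship probability by an amount of order $1/L$.

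\begin{theorem}\label{thm:linear}
Consider \eqref{eq:linear} with $n_0\asymp L$ and $T\to\infty$. For $p>1/2$, put $T_*=L^{2p/(2p-1)}$.
\begin{itemize}
\item[(a)] If $p\le1/2$, the model is realisable whenever $\log T=o(\sqrt L)$.
\item[(b)] If $p>1/2$, the model is realisable whenever $T=o(T_*)$.
\item[(c)] If $1/2<p<1$, there are $c,C>0$ such that, for all large $L$ and all $T\ge CT_*$, every population has $\Gamma_2\ge c$.
\item[(d)] If $p=1$, the model is realisable if and only if $T=o(L^2)$.
\end{itemize}
\end{theorem}

For $p>1/2$, the horizon $T_*$ is the one at which $\V$ reaches order $L^2$. Parts (c) and (d) also show that, for any such $p$ and all large $L$, the model cannot hold exactly for all authors and all time.

\begin{remark}
Equal productivity matters in (d). Give each author an independent Beta-distributed propensity, and let her join each paper of a common Poisson stream with that probability. Every author then chooses co-authors exactly by P\'olya's urn. However, the authors' rates of publication are now spread out over a range of constant relative width.
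\end{remark}

\subsection{Large pools}
In the arXiv data, the pool is far larger than any career. The next result covers this regime. It includes the slope $a_n=p/n$ of the example in \citet{msc}.

\begin{theorem}\label{thm:sparse}
Consider \eqref{eq:linear} with $0<p<1$ and $n_0$ fixed. Let $T\to\infty$ and $L/T\to\infty$. There are populations with exact clocks in which each career can be coupled with a model career $(E_n,\C'_n)$ so that, after renaming co-authors,
\[
\E\sum_{n:E_n\le T}|\C_n\triangle\C_n'|=o(T),
\]
uniformly over the authors.
\end{theorem}

\section{Conclusion}\label{sec:conc}
The mean-field model has a network behind it for a wide class of kernels, and that network extends to authors of different productivities. It does not have one for arbitrarily long careers when reinforcement is strong. In the linear sub-model, the exponent of the critical career length is $2p/(2p-1)$.

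Our existence results concern the criteria of Section~\ref{sec:real} and the couplings above. We have not shown that an entire career, with all co-authors at once, can be matched in total variation. The condition $\V=o(L^2)$ is shown to be sharp only in the linear sub-model with $p>1/2$, and the window $T\asymp T_*$ remains open for $p<1$. On the statistical side, \eqref{eq:rates} gives a joint law under which one could study estimators that pool overlapping careers.

\appendix
\section{Proofs of our main results}\label{sec:proofs}
Throughout, $L$ is large. Until the end of the proof of Theorem~\ref{thm:mf}, the constants $c,C>0$ depend only on $M,r,K$.

By \eqref{eq:exact}, continuing $m_e$ after $\tau$ as a birth process with rates $\mu_e$ gives a copy of $m_e^*$. Hence
\begin{equation}\label{eq:dom}
\E\big[f(m_e(t))\I(t\le\tau)\big]\le\E f(m_e^*(t))\qquad\text{for every } f\ge0 .
\end{equation}

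The main tool is an exponential supermartingale for polynomials in the weights. Fix a target time $t$. For $s\le t$, let $h_e(s,k)\in[0,M]$ be the mean of $w_e(t,m_e^*(t))$ when the birth process starts from $k$ at time $s$. For a vector of counts $m$, write
\[
h=(h_e(s,m_e))_e,\qquad d_e=h_e(s,m_e+1)-h_e(s,m_e).
\]
The backward equation reads $\partial_sh_e=-\mu_ed_e$. Along the population process, $h=\bone$ at time $0$ by \eqref{eq:meanone}, and $h=w(t)$ at time $t$.

\begin{lemma}\label{lem:exp}
Let $|S|\le K+1$. Put $\Lambda=L$ if $S\neq\emptyset$, and $\Lambda=L^2$ if $S=\emptyset$. For coefficients $|\xi_D|\le1$, let
\[
\Phi(x)=\sum_{D\subseteq\A\setminus S,\ |D|\le K}\xi_DL^{-|D|}\prod_{e\subseteq S\cup D,\ e\not\subseteq S}x_e .
\]
For $0<\theta\le c\Lambda$ there is a function $U(s,m)$, with $U(0,0)=0$, having the following properties. Here $J_A$ is the change in $U$ caused by a paper with team $A$, where $|A|\le K+1$.
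\begin{itemize}
\item[(i)] $U\ge\theta(\Phi(h)-\Phi(\bone))-C(\theta^2/\Lambda+\theta/L)$.
\item[(ii)] $|J_A|\le1$.
\item[(iii)] $\partial_sU+\sum_A\nu_A(e^{J_A}-1)\le0$ whenever all the $\nu_A$ are nonnegative.
\end{itemize}
In particular, $e^U$ stopped at $\tau$ is a supermartingale on $[0,t]$.
\end{lemma}

\begin{proof}
Put $c_e=\theta L^{-|e\setminus S|}$ if $e\not\subseteq S$, and $c_e=0$ otherwise. Then
\begin{equation}\label{eq:ce}
\max_ec_e\le\theta/\Lambda,\qquad\sum_ec_e\le C\theta,\qquad\sum_ec_e^2\le C\theta^2/\Lambda .
\end{equation}
The polynomial $\Phi$ is affine in each variable. Counting the sets $D$ that contain given authors shows that, for arguments in $[0,M]$,
\[
\theta|\partial_e\Phi|\le Cc_e,\qquad \theta|\partial_e\partial_{e'}\Phi|\le c_{ee'}:=C\theta L^{-|(e\cup e')\setminus S|}\,\I(e,e'\not\subseteq S).
\]
There are $O(L^i)$ pairs $e'$ with exactly $i$ members outside $S\cup e$. So $\sum_{e'}c_{ee'}\le Cc_e$. Also, \eqref{eq:rates} gives $R_{e\cup e'}\le C\mu_e/L$ for $e'\neq e$.

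Define
\[
U=\theta(\Phi(h)-\Phi(\bone))-\sum_e\beta_e(h_e^2-1),\qquad\beta_e=C_1(c_e^2+c_e/L),
\]
with $C_1$ to be chosen. Then (i) follows from \eqref{eq:ce}. For any $C_1$, taking $c$ small and $L$ large gives $\beta_e\le c_e$. Therefore
\[
|J_A|\le C\sum_{e\subseteq A}c_e|d_e|,
\]
with $C$ independent of $C_1$. This gives (ii) for small $c$.

Since $\sum_{A\supseteq e}\nu_A=\mu_e$, the backward equation cancels the first-order terms in the drift of $\Phi(h)$. It also shows that $h_e^2$ has drift $\mu_ed_e^2$. By Taylor's formula and $|d_ed_{e'}|\le(d_e^2+d_{e'}^2)/2$,
\begin{align*}
\partial_sU+\sum_A\nu_AJ_A
&\le\sum_{e\ne e'}c_{ee'}R_{e\cup e'}\,d_e^2-\sum_e\beta_e\mu_ed_e^2\\
&\le\sum_e(Cc_e/L-\beta_e)\mu_ed_e^2 .
\end{align*}
A team contains a bounded number of pairs, so
\[
\sum_A\nu_A(e^{J_A}-1-J_A)\le\sum_A\nu_AJ_A^2\le C\sum_ec_e^2\mu_ed_e^2 .
\]
Adding the last two displays proves (iii) for large $C_1$.
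\end{proof}

\begin{lemma}\label{lem:tau}
We have $\P(\tau\le T)\le e^{-c\sqrt L}$. Moreover, for every $a$ and $t\le T$,
\begin{equation}\label{eq:row}
\E\Big|\sum_{b\ne a}F_{ab}(t,m_{ab}(t))-\kappa(t)\Big|\le CL^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Note that $\tau>0$, since $w(0)=\bone$. Let $t$ be a positive multiple of $1/L$, and suppose that $\tau\in(t-1/L,t]$. By right-continuity, some $S$ satisfies
\[
|G_S(\tau,w(\tau))-g_{|S|-1}(\tau)|\ge\zeta .
\]
With target time $t$, the vectors $h$ and $w$ differ at time $\tau$ by $O(1/L)$ in each coordinate. The functions $G_S$ and $g_k$ are $C$-Lipschitz in time, and $G_S$ is $C$-Lipschitz in $x$ for the supremum norm. Hence $|G_S(t,h)-G_S(t,\bone)|\ge\zeta/2$ at time $\tau$.

Apply Lemma~\ref{lem:exp} to $\Phi=\pm G_S(t,\cdot)/C$, with $\theta$ a small constant multiple of $\zeta L$. For one choice of sign, (i) gives $U\ge c\zeta^2L$ at time $\tau$. For given $t$ and $S$, this has probability at most $2e^{-c\zeta^2L}$. Summing over $t$ and $S$ gives
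\[
\P(\tau\le T)\le CTL^{K+2}e^{-c\zeta^2L}.
\]
The first claim follows, because $\zeta^2L=\sqrt{L\log(LT)}$ and $\log(LT)=o(L)$.

For the second, apply Lemma~\ref{lem:exp} with $S=\{a\}$, $\Phi=\pm(ML)^{-1}\sum_b\lambda_b(t)x_{ab}$ and $\theta=\sqrt L$. It gives
\[
\E\Big[\exp\big(\sqrt L\,|\Phi(w(t))-\Phi(\bone)|\big)\I(t\le\tau)\Big]\le C .
\]
Now use $\eps\sum_{b\ne a}\lambda_b=\kappa+O(1/L)$ and the first claim.
\end{proof}

The next lemma says that a career of length $o(L^2)$ reveals almost nothing about a typical tie between other authors. Let $\HH_t$ be generated by the career of $a$ strictly before $t$.

\begin{lemma}\label{lem:info}
For $1\le k\le K$, put
\[
\delta_k(t)=L^{-k}\sum_{D\subseteq\A\setminus\{a\},\ |D|=k}\E\,\Big|\E\big[(w_D(t)-1)\I(t\le\tau)\mid\HH_t\big]\Big| .
\]
Then $\delta_k(t)\le C\sqrt{1+t}/L$, and $T^{-1}\int_0^T\delta_k(t)\,dt\le C(\V/L^2)^{1/4}$.
\end{lemma}

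\begin{proof}
Since $\delta_k\le C$, we may assume for the first bound that $\sqrt{1+t}\le cL$. Let $\xi^*_D$ be the sign of the conditional expectation above, and put
\[
Y=L^{-k}\sum_D\xi_D^*\,(w_D(t)-1)\I(t\le\tau).
\]
Then $\E Y=\delta_k(t)$.

We have $\nu_S\le CL^{1-|S|}$. So we can construct the population by thinning independent Poisson processes of proposals with these larger rates, using independent uniform variables. Let $\Pi$ be the times and teams of the proposals in $[0,t]$ that contain $a$, without their uniform variables. Then $\E|\Pi|\le Ct$. The career of $a$ is determined by $\Pi$ and the subset of accepted proposals. Given $\Pi$, the vector $\xi^*$ therefore lies in a set of at most $2^{|\Pi|}$ candidates.

Condition on $\Pi$ and fix a candidate $\xi$. Let $U_\xi$ be given by Lemma~\ref{lem:exp}, with $S=\emptyset$ and $\theta=L\sqrt{1+t}$. Between the points of $\Pi$, only teams not containing $a$ can publish. Removing the other terms from (iii) increases its left side by at most $C$, by (ii) and $\sum_{A\ni a}\nu_A=\lambda_a$. At each point of $\Pi$, the value of $U_\xi$ increases by at most $1$. Therefore
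\[
\E\big[\exp U_\xi(t\wedge\tau,m(t\wedge\tau))\mid\Pi\big]\le e^{Ct+|\Pi|}.
\]
By (i), we have $\theta Y\le U_{\xi^*}(t,m(t))+C(1+t)$ on $\{t\le\tau\}$. Summing over the candidates gives
\[
\E[e^{\theta Y}\mid\Pi]\le1+2^{|\Pi|}e^{C(1+t)+|\Pi|}.
\]
By Jensen's inequality, $\theta\,\E Y\le C(1+t)$. This is the first bound.

Next, $|w_D-1|\le C\sum_{e\subseteq D}|w_e-1|$. By \eqref{eq:dom} and the Cauchy--Schwarz inequality, the time average of $\delta_k$ is at most $C\sqrt{\V/T}$. By the first bound, it is also at most $C\sqrt T/L$. Taking the geometric mean completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Author $a$ publishes at the deterministic rate $\lambda_a$, both before and after $\tau$. So the clocks are exact, by (P1) in Appendix~\ref{sec:tech}. The bound on $\tau$ is in Lemma~\ref{lem:tau}.

\emph{Bound on $\Delta$.} Write $F_b=F_{ab}(t,m_{ab}(t-))\le M^3/L$, which is $\HH_t$-measurable. By (P2), the co-author set of a paper at time $t$ has conditional law
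\[
P_t(D)=\E\big[G_{D\cup\{a\}}\,w_D\,\I(t\le\tau)\mid\HH_t\big]\prod_{b\in D}F_b,\qquad1\le|D|\le K,
\]
and $P_t(D)=0$ for $|D|>K$. The model prescribes
\[
Q_t(D)=\prod_{b\in D}F_b\prod_{b\notin D\cup\{a\}}(1-F_b).
\]
For $|D|\le K$, the last product differs from $e^{-\kappa}$ by at most $|\sum_bF_b-\kappa|+C/L$. By the definition of $\tau$, for $1\le|D|=k\le K$ we get
\begin{align*}
|P_t(D)-Q_t(D)|\le\Big(\frac{M^3}{L}\Big)^k\Big\{&|g_k-e^{-\kappa}|+C\big|\E[(w_D-1)\I(t\le\tau)\mid\HH_t]\big|\\
&+C\zeta+C\,\P(\tau<t\mid\HH_t)+\Big|\sum_bF_b-\kappa\Big|\Big\}.
\end{align*}
A maximal coupling shows that $\W(P_t,Q_t)\le\sum_D|D|\,|P_t(D)-Q_t(D)|$. Using Lemma~\ref{lem:tau}, we obtain
\[
\E\,\W(P_t,Q_t)\le M^3e^{M^3}\sup_{k,\kappa}|g_k-e^{-\kappa}|+\sum_{k>K}\frac{kM^{3k}}{k!}+C\zeta+C\sum_{k=1}^K\delta_k(t).
\]
The first two terms tend to $0$ as $K\to\infty$. Let $\eta_K$ be $M$ times their sum. Integrating against $\lambda_a(t)\,dt/T$ and applying Lemma~\ref{lem:info} gives the bound on $\Delta$.

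\emph{Bound on $\Gamma_r$.} Let $|B|\le r$ and $D\subseteq B$. Up to time $\tau$, inclusion--exclusion and \eqref{eq:gamma} show that papers of $a$ with $\C_n\cap B=D$ have rate
\[
\nu(D)=\lambda_a\sum_{D\subseteq D'\subseteq B}(-1)^{|D'\setminus D|}\,w_{D'}\prod_{b\in D'}F_b .
\]
The model's rate $q(D)$ is the same expression with every $w_{D'}$ replaced by $1$, and $q(D)\ge c\prod_{b\in D}F_b$. Since $w_{D'}=1$ for $|D'|\le1$,
\[
|\nu(D)-q(D)|\le C\omega\,L^{-(2-|D|)_+}\prod_{b\in D}F_b,\qquad\omega=\sum_{e\subseteq B}|w_e-1|.
\]
Thus $(\nu(D)-q(D))^2/q(D)\le C\omega^2/L^2$ for every $D$.

Modify the trace by letting it follow the model after $\tau$. This changes its law by at most $\P(\tau\le T)$. By Lemma~\ref{lem:tv} and \eqref{eq:dom}, the modified trace is within $C\sqrt{\V}/L$ of the model.

Finally, letting $r$ and then $K$ grow sufficiently slowly with $L$ gives realisability when $\V=o(L^2)$. The last assertion follows from $\V\le M^2T$.
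\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
Take $\lambda_a\equiv1$ and $w_e=LF/\kappa$. By \eqref{eq:regular}, these meet the assumptions of Section~\ref{sec:one} with a larger value of $M$. Theorem~\ref{thm:core} realises the model with co-authorship probabilities $F(t,m_{ab})$. It remains to replace $t$ by $N=N_a(t-)$.

With $\rho$ as in Lemma~\ref{lem:poisson}, condition \eqref{eq:regular} gives
\[
|F(N,k)-F(t,k)|\le(\rho-1)F(t,k).
\]
The $\W$-distance between two product laws is at most the sum of the differences of their parameters. So $\Delta$ changes by at most $T^{-1}\int_0^TM\,\E(\rho-1)\,dt\le CT^{-1/2}$.

Let $q'(D)$ and $q(D)$ be the rates of a trace in the models using $N$ and $t$, respectively. Then
\[
|q'(D)-q(D)|\le
\begin{cases}
C(\rho^r-1)\prod_{b\in D}F(t,m_{ab})&\text{if }D\ne\emptyset,\\
C(\rho-1)/L&\text{if }D=\emptyset.
\end{cases}
\]
Hence $\sum_D(q'(D)-q(D))^2/q(D)\le C(\rho^r-1)^2/L$. By Lemmas~\ref{lem:tv} and~\ref{lem:poisson}, $\Gamma_r$ changes by at most $C\sqrt{\log(1+T)/L}=o(1)$.
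\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:couple}]
Proceed paper by paper. At time $E_n$, draw a set $\C_n^\circ$ with law $Q_n$, optimally coupled to $\C_n$. Then draw $\C_n'$ from the model's law given $\C'_1,\dots,\C'_{n-1}$, coupled to $\C_n^\circ$ optimally in each coordinate. Since the clock is exact, $(E_n,\C_n')$ is a model career.

Put $d(t)=\E\sum_{E_n\le t}|\C_n\triangle\C_n'|$. The random sum here bounds the $\ell^1$-distance between the two vectors of counts. So $d(t)\le T\Delta+(H/L)\int_0^td(s)\,ds$ for $t\le T$, and Gr\"onwall's inequality applies.
\end{proof}

In the proof of Theorem~\ref{thm:linear}, constants depend only on $p$, $\kappa$ and the bounds on $n_0/L$. We write $y(t)=1+t/n_0$.

\begin{proof}[Proof of Theorem~\ref{thm:linear}(a) and (b)]
Fix a large $M$ and put $\tilde F=\min(F,M/L)$, with birth process $\tilde m$. We check that $\tilde F$ is regular. Since
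\[
F(t,k)=(1-p)\eps+\alpha(t)(k+\eps n_0),
\]
both $F$ and $\tilde F$ satisfy the last condition in \eqref{eq:regular} with exponent $1$. The processes $\tilde m$ and $m^*$ can be coupled to agree unless $\sup_tLF(t,m^*(t))>M$. By Lemma~\ref{lem:linear} and the Cauchy--Schwarz inequality, $L\,\E\tilde F(t,\tilde m(t))\ge\kappa-C/M\ge\kappa/2$. So $\tilde F$ is regular.

Lemma~\ref{lem:linear}(a) also gives
\[
\V(\tilde F)\le
\begin{cases}
CL\log^2y(T)&\text{if }p\le1/2,\\
CL\,y(T)^{2p-1}&\text{if }p>1/2.
\end{cases}
\]
This is $o(L^2)$ under our hypotheses. Take the population built for $\tilde F$ in the proof of Theorem~\ref{thm:mf}. We now compare it with the model for $F$.

By Lemma~\ref{lem:linear}(b), replacing $\tilde F$ by $F$ changes $\Gamma_r$ by at most $Cr/M^2$. It changes $\Delta$ by at most the time average of the mean of
\[
\Sigma=\sum_b\big(F(N,m_{ab})-M/L\big)_+,\qquad N=N_a(t-).
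\]
On $\{\tau<t\}$, we have $\Sigma\le\kappa+K$, because $\sum_bm_{ab}\le KN$. On $\{t\le\tau\}$, we use $\rho$ with exponent $1$ and the inequality
\[
(LF(N,k)-M)_+\le\frac{(LF(t,k)-\kappa)^2}{M-\kappa}+(\rho-1)LF(t,k).
\]
By \eqref{eq:dom} and Lemmas~\ref{lem:poisson} and~\ref{lem:linear}(a),
\[
\E\Sigma\le C/M+C(1+t)^{-1/2}+(\kappa+K)\,\P(\tau\le T).
\]
So both additional errors are arbitrarily small for large $M$ and $L$. A diagonal choice of $M$, $r$ and $K$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(c)]
We first work in the model for author $a$. Let $I_n$ indicate that $b\in\C_n$, and put
\[
X_n=\sum_{j\le n}(I_j-\eps),\qquad Z_n=\alpha(n)X_n .
\]
Then $I_n=\eps+Z_{n-1}+\chi_n$, where the $\chi_n$ are martingale differences. With $\Theta_n=\prod_{j=0}^{n-1}(1+\alpha(j))\asymp y(n)^p$, we have
\[
X_n/\Theta_n=\sum_{j\le n}\chi_j/\Theta_j .
\]
Since $p>1/2$, we have $\sum_j\Theta_j^{-2}\le CL$. Also $\E\chi_j^2\le\eps$. Therefore
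\begin{equation}\label{eq:Z}
\E(X_n/\Theta_n)^2\le C,\qquad\E Z_n^2\le CL^{-2}y(n)^{2p-2}.
\end{equation}
It follows that $\E\chi_j^2=\eps-\eps^2-\E Z_{j-1}^2\ge\eps/2$. So $\E(X_n/\Theta_n)^2\ge c$ for $n\ge n_0$.

Burkholder's inequality \citep{burk} bounds the fourth moment of a martingale by a constant times the sum of two terms: the second moment of its predictable quadratic variation, and the sum of the fourth moments of its increments. The conditional variance of $\chi_j$ is at most $\eps+Z_{j-1}$, and $\E\chi_j^4\le\eps$. Thus
\[
\E(X_n/\Theta_n)^4\le C\Big(\sum_j\|\eps+Z_{j-1}\|_2\,\Theta_j^{-2}\Big)^2+C\eps\sum_j\Theta_j^{-4}\le C .
\]

Use primes for the independent copies belonging to another co-author $c$. The clock is independent of both sequences. The Paley--Zygmund inequality therefore gives a constant $c_1>0$ such that, with $N=N_a(T)$ and $y=y(T)$,
\begin{equation}\label{eq:spread}
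\P\big(|X_N-X'_N|\ge c_1y^p\big)\ge c_1\qquad\text{for }T\ge T_* .
\end{equation}

Next, we have the identity
\[
\sum_{j\le n}I_jI_j'=\eps^2n+\eps(X_n+X_n')+\Xi_n,\qquad\Xi_n=\sum_{j\le n}(I_j-\eps)(I'_j-\eps).
\]
The $j$-th term of $\Xi_n$ has conditional mean $Z_{j-1}Z'_{j-1}$ and second moment at most $\eps^2$. By \eqref{eq:Z},
\[
\E|\Xi_n|\le\eps\sqrt n+Cy(n)^{2p-1}/L .
\]
Let $m_{abc}(T)$ count the papers containing all three authors, and define
\[
O_e=m_e(T)-\eps T,\qquad O=m_{abc}(T)/\eps-\eps T .
\]
Then $O_{ab}-O_{ac}=X_N-X_N'$ and $O-O_{ab}-O_{ac}=\Xi_N/\eps-\eps(N-T)$. By Jensen's inequality,
\begin{equation}\label{eq:add}
y^{-p}\,\E|O-O_{ab}-O_{ac}|\le C\big(\sqrt T\,y^{-p}+y^{p-1}\big)\le C\big((T/T_*)^{1/2-p}+y^{p-1}\big).
\end{equation}
The right side is at most $c_1^2/8$ once $T/T_*$ and $L$ are large enough.

Now take any population and consider the events
\begin{align*}
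\mathcal E_a&=\{|O-O_{ab}-O_{ac}|\ge c_1y^p/2\},\\
\mathcal E_b&=\{|O-O_{ab}-O_{bc}|\ge c_1y^p/2\},\\
\mathcal E_c&=\{|O_{ac}-O_{bc}|\ge c_1y^p\}.
\end{align*}
Each is determined by the trace of the indicated author on the other two. By \eqref{eq:add}, the first two have probability at most $c_1/4+\Gamma_2$. By \eqref{eq:spread}, the third has probability at least $c_1-\Gamma_2$. But $\mathcal E_c\subseteq\mathcal E_a\cup\mathcal E_b$. Hence $\Gamma_2\ge c_1/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(d)]
Sufficiency is part (b). Suppose that $\Gamma_2\to0$ although $T\neq o(L^2)$. Pass to a subsequence along which $\eps n_0\to\vartheta\in(0,\infty)$ and $T\ge\sigma/\eps^2$ for a fixed $\sigma>0$. Shortening the period cannot increase $\Gamma_2$, so we may take $T=\sigma/\eps^2$.

In P\'olya's urn, the indicators of a co-author are i.i.d.\ given a success probability with law $\mathrm{Beta}(\eps n_0,(1-\eps)n_0)$. In the model, therefore,
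\[
\Big(\frac{m_{ab}(T)}{\eps T},\frac{m_{ac}(T)}{\eps T},m_{abc}(T)\Big)\xrightarrow{d}(x_1,x_2,m).
\]
Here $x_1,x_2$ are independent Gamma variables with shape and rate $\vartheta$, and $m$ is conditionally Poisson with mean $\sigma x_1x_2$. In the population, include the count of the pair $bc$ and pass to a further subsequence. We obtain $(x_1,x_2,x_3,m)$ such that $(x_i,x_j,m)$ has the law above for every $i\ne j$.

Put $u_i=\log x_i$. Since $u_1-u_2=(u_1+u_3)-(u_2+u_3)$,
\begin{equation}\label{eq:triangle}
\var(u_1-u_2\mid m)\le4\,\var(u_1+u_2\mid m).
\end{equation}
We show that this fails for some values of $m$.

Let $\pi_j=\P(m=j)$. The product $x_1x_2$ has no finite exponential moment of positive order, so $\sum_j\pi_jz^j=\infty$ for every $z>1$. Thus $\pi_j\ge\frac34\pi_{j-1}$ for infinitely many $j$. Condition on $m=j$ for such a $j$. The form of the Poisson probabilities and Jensen's inequality give
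\[
\E\frac1{\sigma x_1x_2}=\frac{\pi_{j-1}}{j\pi_j}\le\frac4{3j},\qquad\E\,\sigma x_1x_2\ge\frac{3j}4 .
\]
The conditional density of $(u_1,u_2)$ is proportional to $e^{-\Psi}$, where
\[
\Psi=\vartheta(e^{u_1}+e^{u_2})+\sigma e^{u_1+u_2}-(j+\vartheta)(u_1+u_2).
\]
For strictly convex $\Psi$, the inequality of \citet{bl} states that $\var f\le\E[\nabla f^\top(\nabla^2\Psi)^{-1}\nabla f]$. Since $\nabla^2\Psi\succ\sigma x_1x_2\bone\bone^\top$, it yields
\[
\var(u_1+u_2)\le\frac{4}{3j}.
\]

On the other hand, $\E\,\partial_{u_i}\Psi=0$ gives $\vartheta\,\E x_i\le j/4+\vartheta$. Let $\partial=\partial_{u_1}-\partial_{u_2}$. Integration by parts gives
\[
\mathrm{Cov}(u_1-u_2,\partial\Psi)=2,\qquad\E(\partial\Psi)^2=\E\,\partial^2\Psi=\vartheta\,\E(x_1+x_2).
\]
By the Cauchy--Schwarz inequality, $\var(u_1-u_2)\ge8/(j+4\vartheta)$. For large $j$, this exceeds $16/(3j)$, contradicting \eqref{eq:triangle}.
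\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Fix a small $\delta>0$. Split $\A$ into communities that never collaborate with one another, each of size $L'+1$ for some $L'\in[T/\delta,3T/\delta]$. In each community, consider \eqref{eq:linear} with pool size $L'$ and offset $n_0'=\delta T$. For fixed $\delta$, we have $n_0'\asymp L'\asymp T$. By Theorem~\ref{thm:linear} and Proposition~\ref{prop:couple}, there is a population with exact clocks whose careers are within expected distance $o(T)$ of careers of this $(L',n_0')$-model.

It remains to couple the $(L',n_0')$-model, whose quantities we mark with primes, to the $(L,n_0)$-model. Use the same clock. In both careers, name the co-authors who first appear in paper $n$ as $(n,1),(n,2),\dots$. Put $d_n=\E\sum_{j\le n}|\C_j\triangle\C_j'|$.

Consider paper $n$. Abbreviate $\alpha=\alpha(n-1)$ and $\beta=F(n-1,0)$, and let $s$ be the number of co-authors seen so far. A name with count $k\ge1$ is included with probability $\alpha k+\beta$. The number of new names is $\mathrm{Binomial}(L-s,\beta)$. In both models, $\beta\le\kappa/L'$, and the counts have expected sum $\kappa(n-1)$, which also bounds $\E s$. Moreover, $\alpha\le p/n$ and
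\[
|L\beta-L'\beta'|=\kappa(n-1)|\alpha-\alpha'|\le\frac{\kappa n_0'}{n-1+n_0'} .
\]

Couple the old names coordinate by coordinate. Their expected contribution to $|\C_n\triangle\C_n'|$ is at most
\[
\alpha d_{n-1}+\kappa(n-1)|\alpha-\alpha'|+Cn/L'.
\]
A $\mathrm{Binomial}(L-s,\beta)$ variable can be coupled to a $\mathrm{Poisson}(L\beta)$ variable with mean absolute difference at most $s\beta+L\beta^2$. So the new names contribute at most $|L\beta-L'\beta'|+Cn/L'$. Altogether,
\[
d_n\le\Big(1+\frac pn\Big)d_{n-1}+C\Big(\frac n{L'}+\frac{n_0'}{n-1+n_0'}\Big),
\]
with $C$ independent of $\delta$. Since $\prod_{i=j+1}^n(1+p/i)\le(n/j)^p$ and $0<p<1$, we obtain
\[
d_n\le C\big(n^2/L'+n^p(n_0')^{1-p}\big).
\]
Averaging over the Poisson number of papers gives expected distance at most $C(\delta+\delta^{1-p})T$. Compose the two couplings, and let $\delta\to0$ sufficiently slowly.
\end{proof}

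\section{Technical lemmas}\label{sec:tech}
We use the following standard facts about marked point processes with finitely many marks and bounded intensities \citep{bremaud}.
\begin{itemize}
\item[(P1)] A counting process with a deterministic intensity in some filtration is a Poisson process relative to that filtration.
\item[(P2)] The intensity in the process's own filtration is the conditional expectation of its intensity in a larger one. Given the past and the time of the next point, the law of its mark is proportional to the intensities.
\item[(P3)] Suppose that two laws have intensities $\hat\nu(D)$ and $q(D)$ in the process's own filtration, and that $\hat\nu=0$ whenever $q=0$. The relative entropy of the first law with respect to the second is $\E\int_0^T\sum_D(\hat\nu\log(\hat\nu/q)-\hat\nu+q)\,dt$, with expectation under the first law.
\end{itemize}

\begin{lemma}\label{lem:tv}
Let one process have intensities $\nu(D)$ in some filtration. Let another have intensities $q(D)$ that are functions of its own past. Evaluate $q$ along the first process, and suppose that $\nu=0$ whenever $q=0$. Then their laws on $[0,T]$ satisfy
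\[
2\,d_{\mathrm{TV}}^2\le\E\int_0^T\sum_D\frac{(\nu(D)-q(D))^2}{q(D)}\,dt,
\]
where $0/0=0$.
\end{lemma}
\begin{proof}
Combine Pinsker's inequality, (P3) and $x\log(x/y)-x+y\le(x-y)^2/y$. Then use (P2) and Jensen's inequality to replace $\hat\nu$ by $\nu$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $N$ be Poisson with mean $t$, and let $\rho=\max(\frac{1+N}{1+t},\frac{1+t}{1+N})^M$. For fixed $r\ge1$, we have $\E(\rho^r-1)^2\le C/(1+t)$, where $C$ depends only on $M$ and $r$.
\end{lemma}
\begin{proof}
On $\{|N-t|\le(1+t)/2\}$, we have $\rho^r-1\le C|N-t|/(1+t)$. The complementary event has probability at most $Ce^{-ct}$. On it, use $\rho\le(1+t+N)^M$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:linear}
Consider \eqref{eq:linear} with $n_0\asymp L$, and put $y=1+t/n_0$. Let $2\kappa\le M\le\infty$, and let $\tilde m$ be the birth process with rates $\tilde F=\min(F,M/L)$. The following hold with $C$ independent of $M$.
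\begin{itemize}
\item[(a)] $\E(LF(t,\tilde m(t))-\kappa)^2\le Cy^{2p-2}\int_1^yx^{-2p}\,dx$. The right side is bounded in $t$. It is $O(y^{2p-2})$ if $p>1/2$, and $O(y^{-1}\log y)$ if $p\le1/2$.
\item[(b)] $\P(\sup_tLF(t,m^*(t))>M)\le C/M^2$. The same bound holds for the supremum of $L$ times the co-authorship probabilities of a given co-author in the mean-field model.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Put $X=\tilde m(t)-\eps t$. Since $\tilde F-\eps\le\alpha X$, we have $(\E X)'\le\alpha\,\E X$. Thus $\E X\le0$ and $\E\tilde F\le\eps$. Also $X(\tilde F-\eps)\le\alpha X^2$. Hence
\[
(\E X^2)'=2\,\E[X(\tilde F-\eps)]+\E\tilde F\le2\alpha\,\E X^2+\eps .
\]
This gives $\E X^2\le\eps n_0y^{2p}\int_1^yx^{-2p}\,dx$. Multiply by $L^2\alpha^2$.

(b) The process $Z=F(t,m^*(t))-\eps$ starts at $0$ and satisfies
\[
dZ=-\frac{1-p}{t+n_0}Z\,dt+\alpha\,(dm^*-F\,dt),
\]
and $\E F=\eps$. At any bounded stopping time, therefore,
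\[
\E Z^2\le\eps\int_0^\infty\alpha(t)^2\,dt=\frac{\eps p^2}{n_0}\le\frac C{L^2}.
\]
Stop when $LZ$ first exceeds $M-\kappa$ and apply Chebyshev's inequality.

In the mean-field model, the notation of the proof of Theorem~\ref{thm:linear}(c) gives
\[
Z_n=\frac{n-1+n_0+p}{n+n_0}Z_{n-1}+\alpha(n)\chi_n .
\]
The first coefficient lies in $[0,1]$, and $\sum_{n\ge1}\alpha(n)^2\,\E\chi_n^2\le\eps p^2/n_0$. The same argument applies.
\end{proof}

\end{document}
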